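# GENERALIZED SEMI-INFINITE OPTIMIZATION: ON A SHORT PROOF OF THE REPRESENTATION THEOREM

Claude

*Autonomous unpublished manuscript*

We consider a semi-infinite problem with $C^1$ data whose index set $Y(x)$ depends on the state $x$ and is described by finitely many equations and inequalities. Weber proved that if these satisfy LICQ for all $x$ in the closure of an open set, then on that closure the problem is equivalent to an ordinary semi-infinite problem with $C^1$ data. We give a short proof which uses no coordinate changes and produces a single constraint function. The index sets are cubes, and one cube suffices under a boundedness assumption. If the open set contains the feasible set, the representation is global. We also show that the construction preserves the first order information at feasible points.

## 1. Introduction, an equivalent model

A semi-infinite problem is called *ordinary* if the index set of its inequality constraints is fixed, and *generalized* if this set moves with the state $x\in\mathbb R^n$. We study the generalized problem

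$$
\mathcal P_{\mathcal{SI}}\qquad
\begin{cases}
\text{Minimize } f(x) \text{ on } M, \text{ where}\\[1ex]
M:=\{x\in\mathbb R^n \mid h(x)=0,\ \ g(x,y)\ge 0\ \ (y\in Y(x))\},\\[1ex]
Y(x):=\{y\in\mathbb R^q\mid u(x,y)=0,\ \ v(x,y)\ge 0\}.
\end{cases}
$$

The functions $f$, $g$, $h=(h_1,\dots,h_m)$, $u=(u_1,\dots,u_r)$ and $v=(v_1,\dots,v_s)$ are everywhere defined and of class $C^1$. Derivatives of real-valued functions are row vectors.

For the theory of such problems we refer to [5, 8]. Their transformation into ordinary problems is the subject of Weber [12]. It is also discussed by Still [11], while the numerical method of [10] presupposes a global transformation. Our aim is the representation theorem of [12] (Theorem 1.2 there). Its proof in [12] straightens $Y(x)$ near each point into a piece of an orthant, by a diffeomorphism adapted to the active constraints. It then arranges nested cubes into a locally finite covering and extends one constraint function from each chart.

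We rely on the same two tools, the implicit function theorem and a partition of unity, but use them differently. Squared slack variables remove the corners of $Y(x)$. After that it is enough to push nearby points into $Y(x)$. The local maps which do this need not be injective or compatible with each other, because we only average the *values of $g$* along them, and an average of nonnegative numbers is nonnegative.

The ingredients are classical. For squared slack variables see [1, Section 3.3.2], and for their relation to LICQ see [3, Section 3.3]. The local maps are the usual retractions onto a regular zero set, and gluing convex conditions by a partition of unity is a standard device of differential topology (cf. [7, 9]). Only their combination into a proof of Weber's theorem is, to our knowledge, new.

Throughout, $\mathcal U^0\subseteq\mathbb R^n$ is open and $X:=\overline{\mathcal U^0}$. The following assumption is made only where we say so.

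**Assumption A (Boundedness).** *The sets $X$ and $\bigcup_{x\in X}Y(x)$ are bounded.*

**Definition 1.1.** Let $y\in Y(x)$ and $L_0(x,y):=\{\ell\mid v_\ell(x,y)=0\}$. The *linear independence constraint qualification (LICQ)* holds at $y$ if the vectors $D_yu_k(x,y)$ $(1\le k\le r)$ and $D_yv_\ell(x,y)$ $(\ell\in L_0(x,y))$ are linearly independent.

**Assumption B (LICQ).** *For every $x\in X$, LICQ holds at every $y\in Y(x)$.*

These are the Assumptions $\mathrm A_{\mathcal U^0}$ and $\mathrm B_{\mathcal U^0}$ of [12]. Under Assumption B we construct the new constraint function in three steps.

**Step 1: slack variables.** For $z=(y,w)\in\mathbb R^q\times\mathbb R^s$ put

$$
F(x,z):=\big(u(x,y),\ v_1(x,y)-w_1^2,\ \dots,\ v_s(x,y)-w_s^2\big),\qquad
\Sigma:=\{(x,z)\mid x\in X,\ F(x,z)=0\}.
$$

The set $\Sigma$ is closed, and

$$
y\in Y(x)\iff F(x,y,w)=0\ \text{ for some } w. \tag{1.1}
$$

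At each point of $\Sigma$ the rows of $D_zF$ are linearly independent. Indeed, suppose that a combination of them, with coefficients $\alpha_k$ and $\beta_\ell$, vanishes. The $w$-columns give $\beta_\ell w_\ell=0$, so $\beta_\ell=0$ for $\ell\notin L_0(x,y)$. The $y$-columns and LICQ then show that all coefficients vanish.

**Step 2: local maps into $Y(x)$.** Fix $a\in\Sigma$, put $B:=D_zF(a)^T$, and consider the equation

$$
F(x,z+Bt)=0\qquad(t\in\mathbb R^{r+s}). \tag{1.2}
$$

It holds for $(x,z)=a$ and $t=0$, where its $t$-derivative is the invertible matrix $B^TB$. By the implicit function theorem, for $(x,z)$ in an open neighborhood $W_a$ of $a$ it has exactly one solution $t_a(x,z)$ in a fixed neighborhood of $0$, and $t_a$ is $C^1$. Uniqueness gives $t_a=0$ on $W_a\cap\Sigma$. Let $\eta_a(x,z)$ be the $y$-part of $z+Bt_a(x,z)$. By (1.1),

$$
\eta_a(x,z)\in Y(x)\ \text{ on } W_a,\qquad \eta_a(x,y,w)=y\ \text{ on } W_a\cap\Sigma. \tag{1.3}
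$$

**Step 3: averaging.** The sets $W_a$ $(a\in\Sigma)$ and the complement $W_*$ of $\Sigma$ form an open covering of $\mathbb R^n\times\mathbb R^{q+s}$. Take a subordinate partition of unity [9, Theorem 2.23]. It consists of nonnegative $C^\infty$-functions $\theta_a$, $\theta_*$ with sum $1$, whose supports are locally finite and lie in $W_a$, $W_*$, respectively. Define

$$
G(x,z):=\theta_*(x,z)+\sum_{a\in\Sigma}\theta_a(x,z)\,g\big(x,\eta_a(x,z)\big), \tag{1.4}
$$

where the term with index $a$ is $0$ outside $W_a$. Then $G$ is $C^1$, and (1.3) shows:

$$
G(x,z)\ \text{ is a convex combination of } 1 \text{ and of values of } g(x,\cdot) \text{ on } Y(x), \tag{1.5a}
$$

$$
G(x,y,w)=g(x,y)\quad\text{for all } (x,y,w)\in\Sigma. \tag{1.5b}
$$

This completes the construction. As index sets we take the cubes $Z^j:=[-j,j]^{q+s}$ $(j=1,2,\dots)$. They are compact, and their defining inequalities $j\pm z_\sigma\ge0$ satisfy LICQ because opposite faces do not meet. A function $g^0$ and a set $J\subseteq\mathbb N$ determine the ordinary problem

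$$
\mathcal P^o_{\mathcal{SI}}\qquad
\begin{cases}
\text{Minimize } f(x) \text{ on } M^o, \text{ where}\\[1ex]
M^o:=\{x\in\mathbb R^n\mid h(x)=0,\ \ g^0(x,z)\ge0\ \ (z\in Z^j,\ j\in J)\}.
\end{cases}
$$

**Theorem 1.2 (Weber's representation theorem, with one constraint function).** *Let Assumption B hold.*

*(a) There are a $C^1$-function $g^0:\mathbb R^n\times\mathbb R^{q+s}\to\mathbb R$ and a set $J\subseteq\mathbb N$ such that*

$$
M^o\cap X=M\cap X.
$$

*Thus $\mathcal P_{\mathcal{SI}}$ and $\mathcal P^o_{\mathcal{SI}}$ are equivalent in $X$.*

*(b) If Assumption A also holds, then $J$ can be chosen to have one element.*

*(c) If $M\subseteq\mathcal U^0$, then in (a) and in (b) we can choose $g^0$ such that $M^o=M$.*

**Proof.** (a) Take $g^0:=G$ and $J:=\mathbb N$. If $x\in M$, then $G(x,\cdot)\ge0$ by (1.5a), so $x\in M^o$. Conversely, let $x\in M^o\cap X$ and $y\in Y(x)$. By (1.1) there is a $w$ with $(x,y,w)\in\Sigma$. The point $(y,w)$ lies in one of the cubes, so (1.5b) gives $g(x,y)=G(x,y,w)\ge0$. Hence $x\in M$.

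(b) On $\Sigma$ the variables $x$ and $y$ are bounded, and therefore so is $w_\ell^2=v_\ell(x,y)$. Thus one cube contains all the points $(y,w)$ used in (a).

(c) With $M^o$ as in (a) or (b), the set $M=M^o\cap X$ is closed. A partition of unity for the covering $\{\mathcal U^0,\mathbb R^n\setminus M\}$ provides a smooth $\chi:\mathbb R^n\to[0,1]$ which equals $1$ near $M$ and $0$ outside $\mathcal U^0$. Keep $J$ and put

$$
g^0(x,z):=\chi(x)\,G(x,z)-\big(1-\chi(x)\big). \tag{1.6}
$$

For $x\in M$ nothing has changed, so $x$ remains feasible. Conversely, $g^0(x,z)\ge0$ forces $\chi(x)>0$ and $G(x,z)\ge0$. So a point feasible for the new problem lies in $\mathcal U^0$ and was feasible for the old one. Hence it belongs to $M$. ∎

Part (a) is (1.9a) of [12], and part (b) gives the finiteness of $J$ asserted there. Parts (b) and (c) together give (1.9b) of [12]. A step like (1.6) is needed for this global statement, since finitely many constraints that are extended by zero, as in [12], hold at all distant points.

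**Remarks.** (a) The theorem in [12] asks only for compact index sets with LICQ, but the cubes constructed there have dimension $q-r$. Our argument yields this dimension too, if several constraint functions are allowed.

For $a=(\bar x,\bar z)\in\Sigma$, let the $q-r$ columns of $T$ be a basis of $\ker D_zF(a)$. Together with the columns of $B$ they form a basis of $\mathbb R^{q+s}$. So each $(x,z)\in\Sigma$ near $a$ has $z=(y,w)=\bar z+T\tau+Bt$ with small $\tau$ and $t$, and uniqueness in (1.2) gives $y=\eta_a(x,\bar z+T\tau)$. Choose a smooth cutoff $\rho(x,\tau)\in[0,1]$ which equals $1$ near $(\bar x,0)$ and is supported where $(x,\bar z+T\tau)\in W_a$. The constraint

$$
\rho(x,\tau)\,g\big(x,\eta_a(x,\bar z+T\tau)\big)+1-\rho(x,\tau)\ \ge\ 0\qquad(\tau\in[-1,1]^{q-r})
$$

holds on $M$. It implies $g(x,y)\ge0$ for all $(x,y,w)\in\Sigma$ in a neighborhood of $a$. Countably many such neighborhoods cover $\Sigma$, and finitely many do so under Assumption A. For part (c), apply (1.6) to each constraint, using the constant function $1$ if $\Sigma=\emptyset$.

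(b) The bare equalities of sets can also be obtained in a degenerate way. By (1.3), an inequality $g(x,y)<0$ with $x\in X$ and $y\in Y(x)$ makes all points near $x$ infeasible, so $M\cap X$ is closed. Every closed subset of $\mathbb R^n$ is the zero set of a smooth function $\psi$ (Whitney; see [2, Theorem 3.3]). Hence $M\cap X$ is described by $-\psi^2\ge0$. But the gradient of this constraint vanishes at every feasible point, so it is useless for the optimality conditions that motivate the theorem. We show next that (1.4) does not have this defect.

## 2. Optimality conditions

This section is not needed for the proof of Theorem 1.2. Let Assumption B hold, fix $\hat x\in M\cap X$, and let $g^0$ and $J$ be as in that proof. The active sets of the two problems are

$$
Y_0:=\{y\in Y(\hat x)\mid g(\hat x,y)=0\},\qquad
Z_0:=\Big\{z\in\bigcup_{j\in J}Z^j\ \Big|\ g^0(\hat x,z)=0\Big\}.
$$

Each $y\in Y_0$ minimizes $g(\hat x,\cdot)$ on $Y(\hat x)$. By LICQ and the Kuhn–Tucker theorem, there are unique $\alpha\in\mathbb R^r$ and $\beta\in\mathbb R^s_+$ such that $\beta^Tv=0$ and $D_yg=\alpha^TD_yu+\beta^TD_yv$ at $(\hat x,y)$. We put

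$$
d(y):=\big(D_xg-\alpha^TD_xu-\beta^TD_xv\big)(\hat x,y).
$$

The next lemma is the familiar envelope computation of parametric optimization (cf. [4]).

**Lemma 2.1.** *Let $\eta$ be a $C^1$-map on a neighborhood of $\hat x$ with $\eta(x)\in Y(x)$ and $\eta(\hat x)=y\in Y_0$. Then $x\mapsto g(x,\eta(x))$ has the derivative $d(y)$ at $\hat x$.*

**Proof.** The function $x\mapsto(\alpha^Tu+\beta^Tv)(x,\eta(x))$ is nonnegative and vanishes at $\hat x$, so its derivative there is $0$. Subtract it from $g(x,\eta(x))$ and differentiate. The terms containing $D\eta$ cancel by the choice of $\alpha$ and $\beta$. ∎

The inverse charts of [12], for fixed $z$, are maps of this kind. Hence the vectors that appear in condition (2.9) of [12] at the points $y\in Y_0$ are the $d(y)$. Our model has the same active gradients up to convex combinations.

**Theorem 2.2.** *Under Assumption B and for $\hat x\in M\cap X$,*

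$$
\{d(y)\mid y\in Y_0\}\ \subseteq\ \{D_xg^0(\hat x,z)\mid z\in Z_0\}\ \subseteq\ \operatorname{conv}\{d(y)\mid y\in Y_0\}.
$$

**Proof.** Since $\chi=1$ near $M$, we may assume $g^0=G$. Let $z\in Z_0$. All terms of (1.4) are nonnegative at $(\hat x,z)$, so they all vanish there. In particular, $\theta_*(\hat x,z)=0$.

A weight which vanishes at $(\hat x,z)$ has a minimum there, so its term contributes nothing to the derivative. If $\theta_a(\hat x,z)>0$, then $y_a:=\eta_a(\hat x,z)$ lies in $Y_0$. The product rule and Lemma 2.1 therefore give

$$
D_xG(\hat x,z)=\sum_{a:\ \theta_a(\hat x,z)>0}\theta_a(\hat x,z)\,d(y_a).
$$

This proves the second inclusion. For the first, let $y\in Y_0$ and choose $z=(y,w)$ with $(\hat x,z)\in\Sigma$. Then $z\in Z_0$ by (1.5b), and all $y_a$ equal $y$ by (1.3). ∎

We now use the Kuhn–Tucker theorem of ordinary semi-infinite optimization [6, Satz 3.1.14]. It concerns a local minimum $\hat x$ of a problem with $C^1$ data and a compact index set. Suppose that the $Dh_i(\hat x)$ are linearly independent and that some $\xi$ with $Dh(\hat x)\xi=0$ has a positive product with every active gradient. Then $Df(\hat x)$ is a linear combination of the $Dh_i(\hat x)$ plus a nonnegative combination of finitely many active gradients.

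**Corollary 2.3 (cf. [8, 12]).** *Let Assumptions A and B hold, and let $\hat x\in M\cap\mathcal U^0$ be a local minimum of $\mathcal P_{\mathcal{SI}}$. Suppose that the $Dh_i(\hat x)$ are linearly independent and that some $\xi$ satisfies $Dh(\hat x)\xi=0$ and $d(y)\xi>0$ for all $y\in Y_0$. Then there are $\lambda_i\in\mathbb R$ and finitely many $y^\kappa\in Y_0$, $\mu_\kappa\ge0$ such that*

$$
Df(\hat x)=\sum_{i=1}^m\lambda_i\,Dh_i(\hat x)+\sum_\kappa\mu_\kappa\,d(y^\kappa).
$$

**Proof.** By Theorem 1.2(b), $\hat x$ is a local minimum of $\mathcal P^o_{\mathcal{SI}}$ with one cube as index set. By Theorem 2.2, $D_xg^0(\hat x,z)\xi>0$ for all $z\in Z_0$. Apply the theorem just quoted, and write each active gradient as a convex combination of vectors $d(y)$. ∎

The corollary is known. In [12] it is derived from the representation under an extra condition (Assumption F there), which keeps active indices off the artificial faces of the cubes. Here no such condition arises.

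**Example 2.4.** Assumption A cannot simply be omitted from Corollary 2.3. Take $n=q=1$, no equality constraints, $Y(x)=\mathbb R$, $g(x,y)=x+e^y$ and $f(x)=x$. Then $M=[0,\infty)$, and at the minimum $\hat x=0$ we have $Y_0=\emptyset$ but $Df(0)\ne0$.

## 3. Concluding remark

Under LICQ, Weber's representation theorem follows from the single formula (1.4). Boundedness serves only to reduce the family of cubes to one cube, and a cutoff gives the global version when $\mathcal U^0$ contains the feasible set. The active gradients of the new model are convex combinations of the Lagrangian gradients of the original problem, and they include all of these. As in [12], the new constraint is defined through implicit functions, so we make no claim about its numerical efficiency.
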